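# A Short Proof of Linear-Time Bound Consistency for the Global Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Katriel and Thiel. For a global cardinality constraint with $n$ assignment variables, $n'$ ordered values and interval domains, bound consistency of both the assignment and the count variables can be achieved on a word RAM in time $O(n+n')$, once the range endpoints are sorted. Four runs of one greedy procedure decide feasibility and produce two solutions. The exact bounds of the count variables are read off these solutions by counting. The bounds of the assignment variables come from the strongly connected components of a graph with at most $4n'$ edges.

**Keywords:** Global cardinality constraint, bound consistency, greedy algorithms.

## 1 Introduction

An instance of the *Global Cardinality Constraint* (GCC) has a set $D$ of $n'$ values, given in increasing order, and two kinds of variables. Each *assignment variable* $x_1,\dots,x_n$ ranges over a nonempty interval $D_j=[a_j,b_j]$ of $D$. Each value $i$ has a *count variable* $c_i$, which ranges over an integer interval $E_i=[L_i,U_i]$ with $0\le L_i\le U_i$.

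An *assignment* is a tuple $t\in D_1\times\dots\times D_n$. We write $occ(i,t)$ for the number of entries of $t$ equal to $i$, and call $occ(t)=(occ(i,t))_{i\in D}$ its *count vector*. Vectors are compared entrywise. The assignment $t$ is a *solution* if $L\le occ(t)\le U$, and in this solution $x_j=t_j$ and $c_i=occ(i,t)$. To achieve *bound consistency* is to report that there is no solution, or else to find the smallest and the largest value that each variable takes in a solution.

Régin [12] characterized the usable values of the assignment variables by the strongly connected components (SCCs) of a residual graph. Mehlhorn and Thiel [8] computed such components in linear time for *AllDifferent* with interval domains. Building on both, Katriel and Thiel [5] (see also [6]) proved the following.

**Theorem.** *For a GCC with interval domains as above, bound consistency of all assignment variables and all count variables can be achieved on a word RAM in space $O(n+n')$ and in time $O(n+n')$ plus the time to sort the endpoints of $D_1,\dots,D_n$.*

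The proof in [5] begins with a three-pass matching algorithm. It then calls the SCC algorithm of [8] and corrects its output by an analysis of monotone paths. Two more priority queue algorithms, each with its own proof, find the lower and the upper bounds of the counts.

Quimper et al. [10] gave another algorithm for the assignment variables, which treats upper capacities with Hall intervals and lower capacities with unstable sets. The method of [11] for the count variables takes time $O(n^2n'+n^{2.66})$. The decomposition of Bessiere et al. [1] is easy to state, but it has superlinear size and its proof relies on the lemmas of [10]. We know of no earlier proof of the whole theorem other than that of Katriel and Thiel.

In this paper we derive the theorem from three observations.

1. A greedy assignment moves to the left when the capacities grow. This yields two solutions $p\le q$ between which every feasible count vector is realized (Section 3).
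2. In the residual graph, a value needs only one incoming edge from a smaller value and one from a larger value. An ordinary SCC algorithm therefore suffices (Sections 4 and 5).
3. If the left endpoints of the ranges form a solution, and so do the right endpoints, then the obvious bounds on the counts are exact (Section 6).

No Hall-type condition, flow theorem or priority queue is needed. We rely only on the two general-purpose algorithms stated in Section 2.2. Other known ideas are credited and proved where they are used.

## 2 Preliminaries

### 2.1 Normalizing the values

Merging the sorted endpoints with $D$ replaces each value by its rank in time $O(n+n')$. So we assume $D=\{1,\dots,n'\}$. All later sorting is done with buckets in time $O(n+n')$. We regard the endpoints $a=(a_1,\dots,a_n)$ and $b=(b_1,\dots,b_n)$ as assignments in their own right.

**Running example:** Let $n=n'=5$, with the following ranges.

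| index | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $D_j$ | [1,2] | [1,2] | [1,3] | [2,5] | [3,5] |
| $E_i$ | [0,1] | [0,3] | [0,3] | [1,2] | [1,2] |

### 2.2 Two standard tools

*Interval union-find* (Gabow and Tarjan [2], also used in [5]). Start with the partition of $\{1,\dots,N\}$ into singletons. A *union* merges two adjacent intervals, and *find*$(i)$ returns the largest element of the interval containing $i$. On a word RAM, any online sequence of $m$ such operations takes time $O(N+m)$ and space $O(N)$.

*Strongly connected components* (Tarjan [13]). The SCCs of a directed graph with $N$ nodes and $m$ edges can be found in time and space $O(N+m)$.

## 3 Finding two extreme solutions

Number the variables so that $b_1\le\dots\le b_n$. The procedure in Figure 1 takes a vector $K$ of nonnegative integer capacities and returns an assignment $g^K$. It is a form of Glover's rule for convex matching [3], except that a variable which finds no room is put on its right endpoint.

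```
Greedy(K):
    r ← K                          (* value i is free while r_i > 0 *)
    for j = 1 to n do
        if D_j contains a free value then
            i ← the smallest free value in D_j
            g_j ← i;  r_i ← r_i − 1
        else
            g_j ← b_j              (* x_j overflows *)
    return g
```
*Figure 1: The greedy procedure*

We call its execution the *$K$-run*. A variable overflows only onto a value that is not free, so between iterations

$$r_i=\max(0,\;K_i-\text{number of variables that have received } i).\tag{1}$$

The first lemma is the usual exchange argument for Glover's rule. The second is the monotonicity familiar from serial allocation of resources.

**Lemma 1** *If $K$ is the count vector of an assignment, then no variable overflows in the $K$-run, and $occ(g^K)=K$.*

**Proof** Let $t$ be an assignment with $occ(t)=K$. We turn $t$ into $g=g^K$ by swapping entries. Suppose that they agree before position $j$. By (1), at the start of iteration $j$ each $r_i$ equals the number of $k\ge j$ with $t_k=i$. So $t_j$ is free, $x_j$ does not overflow, and $g_j\le t_j$. Since $g_j$ is free, $g_j=t_k$ for some $k\ge j$. Now
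$$a_k\le g_j\le t_j\le b_j\le b_k .$$
Hence swapping $t_j$ and $t_k$ gives an assignment with the same count vector that agrees with $g$ up to position $j$. ∎

**Lemma 2** *Let $K\le K'$, and let $r$ and $r'$ be the remaining capacities in the $K$-run and the $K'$-run. Then $r\le r'$ after every iteration, and $g^{K'}\le g^K$.*

**Proof** Assume $r\le r'$ before iteration $j$, so that every value free in the $K$-run is free in the $K'$-run. Then $g^K_j$ is either $b_j$ or free in both runs. In both cases $g^{K'}_j\le g^K_j$.

Suppose the iteration decrements $r'_i$. Then $i$ is the smallest free value of $D_j$ in the $K'$-run. If $r_i>0$, it is also the smallest in the $K$-run, and $r_i$ is decremented too. If $r_i=0$, then $r_i\le r'_i$ still holds because $r'_i$ is never negative. ∎

To *squeeze* the instance is to compute $a'=g^U$ and $b'=g^L$, using the same order of the variables, and then replace each range $[a_j,b_j]$ by $[a'_j,b'_j]$. Lemma 2 gives $a\le a'\le b'\le b$. Squeezing may lose solutions, but part (i) below shows that it loses no count vector. This part is the counterpart of Lemmas 4 and 13 in [5], where the idea of confining solutions between two greedy matchings appears.

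**Lemma 3** *If the instance has a solution, then:*

*(i) For every solution $t$ there is a solution $t'$ with $a'\le t'\le b'$ and $occ(t')=occ(t)$.*

*(ii) $occ(a')\le U$ and $occ(b')\ge L$.*

*(iii) If $occ(a)\ge L$ then $occ(a')\ge L$, and if $occ(b)\le U$ then $occ(b')\le U$.*

**Proof** Let $t$ be a solution and $K=occ(t)$, so that $L\le K\le U$.

(i) Take $t'=g^K$ and apply Lemmas 1 and 2.

(ii) By Lemma 1, the $K$-run has no overflow and ends with $r=0$. By Lemma 2, the $U$-run then has no overflow, and the $L$-run ends with $r=0$. These facts give the two inequalities.

(iii) Fix a value $i$. If $i$ stays free throughout the $U$-run, every $x_j$ with $a_j=i$ receives it, so $occ(i,a')\ge occ(i,a)$. Otherwise $occ(i,a')\ge U_i\ge L_i$.

If no variable overflows onto $i$ in the $L$-run, then $occ(i,b')\le L_i\le U_i$. Suppose that $x_j$ does, so $b_j=i$. An earlier $x_k$ that receives $i$ has $i\le b_k\le b_j=i$. A later one must overflow, so it also has $b_k=i$. Hence $occ(i,b')\le occ(i,b)$. ∎

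The conclusions of (ii) are the mirror images of the hypotheses of (iii). So we squeeze once from each side (Figure 2). To *reflect* the instance is to rename each value $i$ as $n'+1-i$. Each value keeps its count range, and left and right endpoints exchange roles.

```
(* Work on a copy of the instance. Variables keep their identities. *)
repeat twice
    sort the variables by their current right endpoints
    (a, b) ← (Greedy(U), Greedy(L))
    reflect the instance
(p, q) ← (a, b)
if L ≤ occ(p) ≤ U then return (p, q) else report failure
```
*Figure 2: Algorithm for finding two extreme solutions*

**Lemma 4** *The algorithm in Figure 2 reports failure iff there is no solution. Otherwise $p\le q$ are both solutions, and every solution has the same count vector as some $t$ with $p\le t\le q$.*

**Proof** The ranges only shrink and the two reflections cancel, so $p\le q$ are assignments of the original instance. If there is no solution, the final test therefore fails.

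Suppose there is a solution. By Lemma 3(i), both squeezes preserve the set of count vectors of solutions. By (ii), after the first squeeze and reflection we have $occ(a)\ge L$ and $occ(b)\le U$. By (ii) and (iii), both endpoint tuples produced by the second squeeze then satisfy both count bounds. ∎

For the running example, with ties broken by index, the ranges develop as follows. Both rows use the original names of the values.

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| first squeeze | [1,2] | [2,2] | [2,3] | [2,4] | [3,5] |
| second squeeze, $[p_j,q_j]$ | [1,2] | [2,2] | [2,3] | [4,4] | [5,5] |

### Implementing the greedy procedure in linear time

We use interval union-find on $\{1,\dots,n'+1\}$, where $n'+1$ is a sentinel that is always free. When $r_i$ is initially zero or becomes zero, we unite the intervals containing $i$ and $i+1$. Then *find*$(a_j)$ is the smallest free value that is at least $a_j$, and $x_j$ overflows iff this value exceeds $b_j$. A run makes $n$ finds and at most $n'$ unions. Thus the algorithm in Figure 2 takes time and space $O(n+n')$.

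## 4 Finding the SCCs of the residual graph

From now on we assume that a solution exists, and $D_j=[a_j,b_j]$ denotes the *original* range of $x_j$. For each value $u$ let
$$I_u=\{u\}\cup\bigcup_{j:\,p_j=u}D_j .$$
This is an interval, because each $D_j$ in the union contains $u$. The *residual graph* $G$ has the values and one more node $s$ as its nodes. Its edges are

- $u\to v$ for each $v\in I_u\setminus\{u\}$,
- $u\to s$ if $occ(u,p)<U_u$,
- $s\to u$ if $occ(u,p)>L_u$.

The next lemma is Régin's criterion [12], with each variable merged into its value.

**Lemma 5** *Let $v\in D_j$. There is a solution $t$ with $t_j=v$ iff $v$ and $p_j$ lie in the same SCC of $G$.*

**Proof** For $v=p_j$ take $t=p$. Otherwise $p_j\to v$ is an edge, and its ends lie in the same SCC iff it lies on a simple cycle.

Given such a cycle, for each of its edges $u\to w$ between values choose an $x_k$ with $p_k=u$ and $w\in D_k$, and move it to $w$. For the edge $p_j\to v$ choose $x_j$. The chosen variables are distinct because the tails are. If the cycle avoids $s$, no count changes. If it contains $u\to s\to w$, the only changes are that the count of $u$ rises by one and that of $w$ falls by one. The definition of these two edges allows both changes.

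Conversely, let $t$ be a solution with $t_j=v$. Form a multigraph with an edge $p_k\to t_k$ for each $k$ with $p_k\ne t_k$. At a value $u$, indegree minus outdegree is $d_u=occ(u,t)-occ(u,p)$. Add $d_u$ copies of $u\to s$ if $d_u>0$, and $-d_u$ copies of $s\to u$ if $d_u<0$. Since $t$ is a solution, all edges used are edges of $G$. Indegree now equals outdegree at every value, and hence at $s$. So the multigraph decomposes into simple cycles, one of which contains $p_j\to v$. ∎

The graph $G$ may have quadratically many edges, so we construct only a subgraph $H$. It keeps all edges at $s$. For each value $v$ it also keeps the edge $u\to v$ of $G$ with the largest $u<v$ and the one with the smallest $u>v$, where these exist. Thus $H$ has at most $4n'$ edges. This is a one-dimensional version of a folklore sparsification of transmission graphs (see [4, Section 3.1]).

**Lemma 6** *$G$ and $H$ have the same SCCs.*

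**Proof** We show by induction on $|u-v|$ that for each edge $u\to v$ of $G$ between values, $u$ reaches $v$ in $H$. By symmetry assume $u<v$. Then $H$ has an edge $w\to v$ with $u\le w<v$. If $w=u$ we are done. Otherwise $w\in I_u$, since this interval contains $u$ and $v$. So $u\to w$ is a shorter edge of $G$, and $u$ reaches $w$ in $H$ by induction. ∎

### Constructing the subgraph in linear time

One pass over the variables gives the endpoints of all $I_u$ and the vector $occ(p)$, and thus the edges at $s$. For the edges that point to the right, scan $v=1,\dots,n'$ with an initially empty stack:

1. While there is a top element $u$ and $\max I_u<v$, pop it.
2. If a top element $u$ remains, output $u\to v$.
3. Push $v$.

The stack is increasing, and a popped value has no edge to $v$ or to any later value. So step 2 finds the largest $u<v$ with an edge to $v$, whenever there is one. Each value is pushed once and popped at most once. A symmetric scan finds the edges that point to the left. Applying Tarjan's algorithm to $H$, we obtain the SCCs of $G$ in total time $O(n+n')$.

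In the running example they are $\{s,1,2,3\}$ and $\{4,5\}$.

## 5 Narrowing the ranges of the assignment variables

Let $C(v)$ be the SCC of $v$. By Lemma 5, the values that $x_j$ takes in solutions form the set $D_j\cap C(p_j)$. This set contains $p_j$, so its maximum is the largest value in $C(p_j)$ that does not exceed $b_j$.

Scan $v=1,\dots,n'$. At each $v$, first set $last[C(v)]\leftarrow v$. Then, for every $j$ with $b_j=v$, output $last[C(p_j)]$ as the upper bound of $x_j$. A symmetric scan gives the lower bounds. Both take time $O(n+n')$.

In the running example, $D_4$ and $D_5$ shrink to $[4,5]$ and the other ranges do not change.

## 6 Narrowing the ranges of the count variables

For a value $i$ define
$$F_i=|\{j: p_j=i=q_j\}|,\qquad P_i=|\{j: p_j\le i\le q_j\}| .$$
These count the ranges $[p_j,q_j]$ in which $i$ is forced and in which it is possible. Clearly $F_i\le occ(i,t)\le P_i$ whenever $p\le t\le q$. Counting in this way is a standard pruning rule (see [9]), and for general ranges it is not exact. We show that it is exact here. The only property of $p\le q$ that the next lemma uses is that both count vectors lie between $L$ and $U$.

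**Lemma 7** *Let $p\le q$ be any tuples in $D^n$ with $L\le occ(p)\le U$ and $L\le occ(q)\le U$. For every value $i$ and integer $k\in[F_i,P_i]$ there is a tuple $t$ with $p\le t\le q$, $occ(i,t)=k$, and $occ(v,t)\in E_v$ for all $v\ne i$.*

**Proof** Call a range $[p_j,q_j]$ *long* if $p_j<q_j$. We use induction on the number of long ranges. Case 2 includes the base case.

*Case 1: At some value $v\ne i$, one long range $[u,v]$ ends and another long range $[v,w]$ begins.* Exchange their right endpoints, which gives the ranges $[u,w]$ and $[v,v]$. This is the splitting-off operation of graph theory. It does not change $occ(p)$ or $occ(q)$. Since $v\neq i$, it does not change $F_i$ or $P_i$ either. There is now one long range fewer, so induction gives a suitable tuple for the new ranges. In it the two variables take some $z\in[u,w]$ and $v$, respectively. If $z\le v$, this tuple fits the old ranges. Otherwise it does so after the two entries are swapped.

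*Case 2: There is no such value.* Give each variable with a one-point range its only value. Exactly $P_i-F_i$ long ranges contain $i$. Give the value $i$ to $k-F_i$ of their variables. Give every remaining variable an endpoint of its range other than $i$, which is possible because the range is long. Then $occ(i,t)=k$.

Let $v\ne i$, and note that $t_j=v$ only if $v$ is $p_j$ or $q_j$. If no long range ends at $v$, then
$$q_j=v\ \Longrightarrow\ t_j=v\ \Longrightarrow\ p_j=v ,$$
so $L_v\le occ(v,q)\le occ(v,t)\le occ(v,p)\le U_v$. Otherwise no long range begins at $v$, and the same argument applies with $p$ and $q$ exchanged. ∎

Now let $p$ and $q$ be the output of Figure 2. The values that $c_i$ takes in solutions are exactly the integers in
$$\big[\max(L_i,F_i),\ \min(U_i,P_i)\big].\tag{2}$$
Indeed, Lemma 4 shows that no other count occurs, and Lemma 7 gives a solution for each integer in this interval.

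One pass over the variables computes all $F_i$. Prefix sums of $occ(p)$ and $occ(q)$ give all
$$P_i=|\{j:p_j\le i\}|-|\{j:q_j<i\}| .$$
So the intervals (2) are found in time $O(n+n')$. The construction in Lemma 7 is never executed.

In the running example $F=(0,1,0,1,1)$ and $P=(1,3,1,1,1)$. The count ranges become $[0,1]$, $[1,3]$, $[0,1]$, $[1,1]$ and $[1,1]$.

**Proof of the Theorem** Sort the endpoints and normalize the values. The algorithm in Figure 2 decides whether a solution exists and, if so, returns $p$ and $q$. Sections 4 and 5 give the exact bounds of the assignment variables, and (2) gives those of the count variables. All these bounds refer to the solutions of the original instance. Imposing them together therefore removes no solution, and no second round is needed. After the initial sort, every step takes time and space $O(n+n')$. ∎

## 7 Conclusion

For a GCC with interval domains, bound consistency reduces to four greedy runs, one SCC computation on a sparse graph, and a few scans. The monotonicity of the greedy procedure handles lower and upper capacities together, and formula (2) replaces both count algorithms of [5, Section 7]. The same computation also describes the interiors of the ranges: every integer in (2) occurs as a count, and Lemma 5 decides in constant time whether a given assignment variable can take a given value.
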